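\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Limits of Over-Relaxation in the\\ Stochastic Modified Equation of ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic modified equation (SME) of Zhou, Yuan, Li and Sun models stochastic ADMM with a large penalty $\rho$ and a relaxation parameter $\alpha\in(0,2)$. We determine how close to $\alpha=2$ it can be trusted, for the standard scheme without linearization or proximal term. For smooth problems it gives the correct leading covariance uniformly in $\alpha\in[1,2]$, endpoint included. With nontrivial linear equality constraints and nondegenerate noise, it does so if and only if $\rho(2-\alpha)\to\infty$, and we compute the covariance that it misses.

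We then show that step-size tuning cannot compensate. Consider consensus among $n$ workers with $N$ samples each, additive noise, and smooth strongly convex losses whose Hessians are $Q$-Lipschitz, $1\le Q\le\infty$. Optimize over deterministic penalty schedules (bounded below by a constant above the convexity modulus), nondecreasing batch sizes and nonnegative averaging weights. The best worst-case mean square error has exact order
\[
\frac1{nN}+\min\{s^2,Q^2s^4\},\qquad s^2=\frac1{N+(2-\alpha)N^2}.
\]
For $\alpha=2$ and $Q=\infty$, any number of workers is therefore no better in order than one, although the SME predicts a linear speedup.
\end{abstract}

\section{Introduction}

Stochastic ADMM is used when the data are too numerous to process at once or are spread over many machines. Its parameters are hard to choose, and a continuous-time model offers a way to choose them by calculation. This paper is about the limits of that approach for the relaxation parameter.

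The problem is
\[
\min_{x\in\RR^d}\ V(x)=f(x)+g(Ax),\qquad f(x)=\e_\xi f(x,\xi),
\]
with $f,g$ convex and $A\in\RR^{m\times d}$ of full column rank. Given independent samples $\xi_1,\xi_2,\dots$, the standard \textbf{stochastic ADMM (sADMM)} is
\begin{equation}\label{admm}
\begin{aligned}
x_{k+1}&=\argmin_x\Big\{f(x,\xi_{k+1})+\frac\rho2|Ax-z_k+u_k|^2\Big\},\\
z_{k+1}&=\argmin_z\Big\{g(z)+\frac\rho2|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k|^2\Big\},\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.
\end{aligned}
\end{equation}
Put $\eps=1/\rho$. For smooth $g$ and fixed $\alpha\in(0,2)$, Zhou, Yuan, Li and Sun \cite{ZYLS} approximate $x_k$ by $X_{k\eps}$, where
\begin{equation}\label{sme0}
\frac1\alpha A^\top A\,dX_t=-\nabla V(X_t)\,dt+\sqrt\eps\,\sigma(X_t)\,dW_t,
\qquad \sigma\sigma^\top=\Sigma=\Cov_\xi f'(\cdot,\xi).
\end{equation}
They use this equation to compute the standard deviation of $x_k$. They propose to extend it to nonsmooth $g$, and to derive step-size and batch-size rules from it.

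In \eqref{sme0}, a larger $\alpha$ gives a faster flow, and nothing singular happens as $\alpha\uparrow2$. We show that this picture is correct for smooth $g$. It fails for the equality constraints on which distributed ADMM is built, and the failure can cost the entire benefit of distributing the data.

\subsection{Constrained and Distributed Stochastic ADMM}\label{s:forms}

We take $g=g_0+\iota_{\cC}$, where $g_0$ is smooth and $\iota_\cC$ is the convex indicator of a subspace $\cC\subset\RR^m$. Three cases are of interest.
\begin{enumerate}
\item \emph{Smooth regularizer.} Here $\cC=\RR^m$, as in \cite{ZYLS}.

\item \emph{Consensus} \cite{Boyd}. Worker $i$ holds $x^i\in\RR^p$ and $f(x,\xi)=\sum_{i=1}^nf_i(x^i,\xi^i)$. We have $A=I$, $g_0=0$ and $\cC=\{x^1=\dots=x^n\}$. Let $P$ be the projection onto $\cC$. We allow a penalty $1/\eps_k$ in round $k$ and, as usual, carry over the unscaled multiplier $\lambda_k\in\cC^\perp$. With $G_k=f'(x_{k+1},\xi_{k+1})$, the scheme reads
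\begin{equation}\label{cons}
\begin{aligned}
x_{k+1}&=z_k-\eps_k(\lambda_k+G_k),\\
z_{k+1}&=z_k-\alpha\eps_kPG_k,\\
\lambda_{k+1}&=(1-\alpha)\lambda_k-\alpha(I-P)G_k.
\end{aligned}
\end{equation}

\item \emph{Networks.} Take scalar $x^i$, the same separable $f$, and $g_0=0$. A \emph{network} is a pair $(A,\cC)$ with $A^\top A=I$ and $\{x:Ax\in\cC\}=\RR\one$. For instance, a connected graph with symmetric stochastic weights $\omega_{ij}$ gives $(Ax)_{ij}=\sqrt{\omega_{ij}}\,x^i$ and $\cC=\{z_{ij}=z_{ji}\}$.
\end{enumerate}

\subsection{Main Results}

Write $\gamma=2-\alpha$. For smooth $f$ and $g_0$, a feasible start and a finite horizon, Theorem~\ref{t:cov} gives
\[
\Cov(x_k)=\Cov(X_{k\eps})+\eps\,\Gamma(k\eps)+O(\eps^{3/2})
\]
uniformly in $\alpha\in[1,2]$. Here $X$ solves the SME restricted to the feasible set, and $\Gamma\succeq0$ is given by explicit linear differential equations. Without constraints, $\Gamma=0$. With nontrivial constraints and nondegenerate noise, $\eps\Gamma$ has size $\eps^2/(\eps+\gamma)$ at each fixed positive time.

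The missing fluctuation oscillates rapidly, so one might hope to average it away. However, a nonquadratic loss turns it into a bias. For consensus with the problems and tunings of Assumption~II below, Theorem~\ref{t:rate} shows that the optimal worst-case error is
\[
\asymp\ \frac1{nN}+\min\Big\{\frac1{N+\gamma N^2},\ \frac{Q^2}{(N+\gamma N^2)^2}\Big\}.
\]
If third derivatives are not bounded uniformly ($Q=\infty$), the speedup from $n$ workers is thus of exact order $\min\{n,\,1+\gamma N\}$. Theorem~\ref{t:net} extends the lower bound on the bias to every network, for constant penalties.

\subsection{Review and Related Work}

\emph{Continuous models of ADMM}

The deterministic limit is due to \cite{FRV}. Its relaxed and nonsmooth version, with the acceleration factor $\alpha$, is in \cite{YZLS}. The SME method of \cite{LTE} was brought to ADMM in \cite{ZYLS} and developed in \cite{Li}. These two papers are the closest to ours. Their theorems concern smooth $g$ and fixed $\alpha<2$, and they explain that range by the factor $1-\alpha$ in the residual recursion. Our covariance calculation is a discrete case of resonant stochastic averaging, a classical method; see \cite{HK}.

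\medskip\noindent\emph{The endpoint $\alpha=2$}

This is the Peaceman--Rachford method \cite{LM,EB}. For deterministic smooth strongly convex problems it gives the best worst-case linear rate among relaxations \cite{GB}, and its consensus form is the FedSplit algorithm \cite{PW}. We use the well-known description of the method as a product of two reflections; see \cite{BBNPW} for subspaces.

\medskip\noindent\emph{Bias in distributed stochastic methods}

That local noise and a nonquadratic loss produce a bias which survives averaging is known for one-shot averaging \cite{ZDW}, local SGD \cite{Wood,GYM} and Scaffold \cite{MDDM}. We take from \cite{Wood,GYM} the idea of a loss with different curvatures on the two sides of its minimizer. There the workers drift apart between communications. Here they communicate after every step, and the noise accumulates in the multipliers. We know of no earlier lower bound that quantifies this effect in terms of $\alpha$.

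\subsection{Contributions}
\begin{itemize}
\item For smooth problems, we extend the SME of the standard scheme to the endpoint $\alpha=2$, with constants uniform in $\alpha\in[1,2]$.
\item Under linear equality constraints and nondegenerate noise, we find the exact condition $\rho(2-\alpha)\to\infty$ for the SME to give the leading covariance, and the correction when it fails.
\item For consensus under Assumption~II, we prove matching upper and lower bounds in $(n,N,\alpha,Q)$, without logarithmic gaps. The penalty schedules need not be monotone or slowly varying.
\end{itemize}

\subsection{Notations and Assumptions}

We write $|\cdot|$ for the Euclidean and operator norms, and a bar for an average over workers. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Let $\cS$ be the range of $A$ and $A^+=(A^\top A)^{-1}A^\top$. For a subspace $E$, let $P_E$ be the orthogonal projection and $R_E=2P_E-I$. Put $P_0=P_{\cS\cap\cC}$. Unless stated otherwise, $\alpha\in[1,2]$.

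\medskip\noindent\textbf{Assumption I.}
The functions $g_0$ and $f(\cdot,\xi)$ are convex and $C^4$. Uniformly in $\xi$, their Hessians are bounded and their derivatives of orders one to four are locally bounded. The matrix $\sigma=\Sigma^{1/2}$ is Lipschitz. The initial data are $z_0=Ax_0\in\cC$ and $u_0=\eps\lambda_0$, with $x_0$ and $\lambda_0\in\partial g(z_0)$ fixed.

\medskip\noindent\textbf{Assumption II.}
Fix $p$ and $0<\mu<1\le L$. For $Q\in[1,\infty]$, the class $\mathcal P_Q$ consists of the problems $f_i(y,\xi^i)=f_i(y)+\langle\xi^i,y\rangle$ such that:
\begin{enumerate}[(i)]
\item $f_i\in C^\infty(\RR^p)$, $\mu I\preceq f_i''\preceq LI$, and $f_i''$ is $Q$-Lipschitz;
\item the samples are centered, independent across workers and draws, and satisfy $|\xi^i|\le1$;
\item the minimizer $x_*$ of $\sum_if_i$ satisfies $|x_*|\le1$ and $|f_i'(x_*)|\le1$ for all $i$.
\end{enumerate}
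The scheme starts from $z_0=\lambda_0=0$. A \emph{tuning} with budget $N$ is a deterministic choice of a number of rounds $K$, steps $\eps_0,\dots,\eps_{K-1}\in(0,1]$, integer batch sizes $1\le B_0\le\dots\le B_{K-1}$ with $\sum B_k\le N$, and weights $\pi_0,\dots,\pi_K\ge0$ with sum one. In round $k$, $\xi_{k+1}^i$ is the mean of $B_k$ fresh samples. The output is $x_{\rm out}=\sum_k\pi_k\bar z_k$.

\medskip
Since $\bar x_{k+1}=(1-1/\alpha)\bar z_k+\bar z_{k+1}/\alpha$, these outputs include all weighted averages of $\bar x_1,\dots,\bar x_K$. Up to rescaling, the restriction $\eps_k\le1$ says that the penalties stay above a fixed constant larger than $\mu$.

\section{Weak Approximation and Lower Bounds near $\alpha=2$}

With constraints, \eqref{sme0} is read as an inclusion, with $\partial V$ in place of $\nabla V$. Multiplying by $P_0A^{+\top}$ removes the constraint force and gives
\begin{equation}\label{sme}
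d(AX_t)=-\alpha P_0\big[A^{+\top}f'(X_t)+g_0'(AX_t)\big]dt+\alpha\sqrt\eps\,P_0A^{+\top}\sigma(X_t)\,dW_t,\qquad X_0=x_0.
\end{equation}
For $\cC=\RR^m$ this is \eqref{sme0}. Let $X^0_t$ be the solution without noise, and set
\[
H(t)=A^{+\top}f''(X_t^0)A^++P_\cC\,g_0''(AX_t^0)P_\cC,\qquad
\Lambda(t)=A^{+\top}\Sigma(X_t^0)A^+ .
\]
The orthogonal matrix $U=R_\cS R_\cC$ has a complex spectral decomposition $U=\sum_aa\Pi_a$. For each eigenvalue $a$, put $H_a=\Pi_aH\Pi_a$ and $\Lambda_a=\Pi_a\Lambda\Pi_a$, and solve
\begin{equation}\label{lyap}
\dot D_a=-\kappa_aD_a-\alpha(H_aD_a+D_aH_a)+\alpha^2\Lambda_a,\qquad D_a(0)=0,\qquad
\kappa_a=\frac{\alpha\gamma}{4\eps}|1-a|^2 .
\end{equation}
Define the real positive semidefinite matrix $\Gamma(t)=\sum_{a\ne1}A^+D_a(t)A^{+\top}$.

\begin{theorem}[Covariance missed by the SME]\label{t:cov}
Let Assumption I hold and fix $T>0$. The following hold uniformly in $\alpha\in[1,2]$, all sufficiently small $\eps$, $k\le T/\eps$ and $t\le T$.
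\begin{enumerate}[(i)]
\item For each $\varphi\in C^2$ with polynomially bounded derivatives, $\e\varphi(x_k)-\e\varphi(X_{k\eps})=O(\eps)$.
\item $\Cov(x_k)=\Cov(X_{k\eps})+\eps\Gamma(k\eps)+O(\eps^{3/2})$.
\item If $\cS\subset\cC$, then $\Gamma=0$. If $\cS\not\subset\cC$ and $\Sigma(x)\succ0$ for all $x$, then
\[
\tr\Gamma(t)\asymp\frac{t}{1+\rho(2-\alpha)t}.
\]
\end{enumerate}
In the second case of (iii), let $\alpha$ depend on $\rho$, fix $t>0$ and put $k=\lfloor t/\eps\rfloor$. Then $\Cov(x_k)-\Cov(X_{k\eps})=o(\eps)$ if and only if $\rho(2-\alpha)\to\infty$.
\end{theorem}

\begin{proof}[Sketch of proof]
In the variable $w=z+u$, one step is a perturbation of $(1-\frac\alpha2)I+\frac\alpha2U$. The SME describes only the eigenvalue $a=1$. The other modes lose a fraction $O(\gamma+\eps)$ of their variance per step, and the noise reaches them exactly when $\cS\not\subset\cC$. The full proof is in Appendix~\ref{a:cov}.
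\end{proof}

\begin{remark}
The covariance is itself of order $\eps$, so the weak order in (i) says nothing about its leading term. By (ii), a model with the right covariance is $X_{k\eps}+\sqrt\eps A^+U^kO_{k\eps}$. Here $O$ is an independent Ornstein--Uhlenbeck process started at zero, with drift matrix $-\sum_{a\ne1}(\alpha H_a+\frac12\kappa_a\Pi_a)$ and noise covariance $\alpha^2\sum_{a\ne1}\Lambda_a$.
\end{remark}

Our main theorem measures the effect of this fluctuation on the optimization error.

\begin{theorem}[Exact error under optimal tuning]\label{t:rate}
Consider the consensus scheme \eqref{cons} under Assumption II. Let $n,N\ge1$, $\alpha\in[1,2]$, $Q\in[1,\infty]$ and $s=(N+\gamma N^2)^{-1/2}$. With constants depending only on $\mu,L,p$,
\[
\inf_{\rm tunings}\ \sup_{\mathcal P_Q}\ \e|x_{\rm out}-x_*|^2\ \asymp\ \frac1{nN}+\min\{s^2,Q^2s^4\}.
\]
More precisely:
\begin{enumerate}[(i)]
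\item For $n\ge2$, there is one problem in $\mathcal P_Q$, with identical workers, on which every tuning has
$|\e x_{\rm out}-x_*|\ge c\min\{s,Qs^2\}$.
\item The upper bound is attained by $K=N$, $B_k=1$, $\eps_k=8/(\mu k+16L)$ and $x_{\rm out}=\bar z_N$.
\item The SME, run for time $\eps_k$ with parameter $\eps_k$ along this schedule, has final mean square error at most $C/(nN)+CN^{-16}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Take $\alpha=2$ and $B_k=1$. Whatever the schedule, consider the last rounds whose steps add up to a small constant. In the $j$-th of them the multipliers have spread at least $c\sqrt j$, so the workers disagree by at least $c\eps_j\sqrt j$. The time integral of the disagreement is therefore at least $c\sum_j\eps_j^2\sqrt j$, which is at least $c/\sqrt N$ by Cauchy--Schwarz. A loss with a convex derivative converts this into a bias of fixed sign. The full proof is in Appendices~\ref{a:low} and~\ref{a:up}.
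\end{proof}

\begin{remark}
Let $\alpha=2$. For $Q=\infty$ the error is of order $1/N$ for every $n$, while the SME predicts $O(1/(nN))$ for $n\le N^{15}$. For fixed finite $Q$ the error is of order $1/(nN)+1/N^2$. This is the rate of one-shot averaging \cite{ZDW}, which communicates only once. For fixed $\alpha<2$, the second term improves to $N^{-2}$ when $Q=\infty$ and to $N^{-4}$ when $Q$ is fixed.
\end{remark}

\begin{remark}\label{r:batch}
If the batch sizes are not required to be nondecreasing, (i) still holds with $s^{-2}=N\log(eN)+\gamma N^2$. This is also proved in Appendix~\ref{a:low}.
\end{remark}

The bias is not caused by the use of a central server.

\begin{theorem}[All networks]\label{t:net}
Let $p=1$, and let $N,\alpha,Q,s$ be as in Theorem~\ref{t:rate}. There is a problem in $\mathcal P_Q$ with the following property. On every network, and for every constant $\rho\ge1$, the scheme \eqref{admm} with $z_0=u_0=0$ satisfies
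\[
x_*-\e\bar x_k\ge c\min\{s,Qs^2\},\qquad 1\le k\le N.
\]
The constant $c>0$ depends only on $\mu$.
\end{theorem}

The proof is in Appendix~\ref{a:low}.

\section{Examples}

\textbf{Example 1: estimating a mean.}
Take scalar consensus with $f_i(y,\xi)=\frac12y^2+\xi y$, independent symmetric signs $\xi$, and constant $\eps$. Then $U=2P-I$ and $H=\Lambda=I$. With $t=k\eps$ and $\kappa=\rho(2-\alpha)$, Theorem~\ref{t:cov} gives
\[
\frac{\Var(x_k^i)}\eps=\frac{\alpha}{2n}\big(1-e^{-2\alpha t}\big)
+\Big(1-\frac1n\Big)\frac{\alpha}{2+\kappa}\big(1-e^{-\alpha(2+\kappa)t}\big)+O(\sqrt\eps).
\]
The SME accounts for the first term only. At $\alpha=2$ the two terms add up to $1-e^{-4t}$, so each worker fluctuates as much as if it were alone. The multipliers satisfy
\[
\lambda_{k+1}=\Big(1-\frac\alpha{1+\eps}\Big)\lambda_k-\frac\alpha{1+\eps}(I-P)\xi_{k+1}.
\]
For fixed $\alpha>2$, $n\ge2$ and small $\eps$, their variance and that of $x_k$ grow exponentially in $k$. Hence Theorem~\ref{t:cov} cannot be extended past $2$.

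\medskip\noindent\textbf{Example 2: the linearized scheme.}
For the linearized variant in \cite{ZYLS}, an undamped mode can occur even without constraints. Take $d=1$, $A=1$, $g=0$, $f(x,\xi)=\xi x$ with symmetric signs $\xi$, $\alpha=\frac12$, proximal weight $q\rho$ with $q>0$, and zero initial data. With $r_k=x_k-z_k$, the updates are
\[
x_{k+1}=x_k-(r_k+\eps\xi_{k+1})/q,\qquad z_{k+1}=(x_{k+1}+z_k)/2.
\]
Thus $r_{k+1}=\frac{q-1}{2q}r_k-\frac\eps{2q}\xi_{k+1}$, and $(1+q)x_k-2r_k$ has increments $-\eps\xi_{k+1}$. It follows that
\[
(1+q)x_k=-\eps\sum_{j=1}^k\Big[1+\frac1q\Big(\frac{q-1}{2q}\Big)^{k-j}\Big]\xi_j .
\]
The corresponding SME is $(1+q)\,dX=\sqrt\eps\,dW$. At $q=\frac13$ and even $k$, the true variance is exactly ten times the predicted one. For $q<\frac13$ it grows exponentially in $k$. So \cite[Theorem~2]{ZYLS} needs a lower bound on the proximal weight, even when its mass matrix is positive.

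\section{Conclusion}

For smooth problems, the SME of standard stochastic ADMM remains accurate up to and including $\alpha=2$. With equality constraints and nondegenerate noise, it gives the leading covariance only when $2-\alpha\gg1/\rho$. Passing from $\alpha=1$ to $\alpha=2$ doubles the speed of the limiting flow. For consensus under Assumption~II with $Q=\infty$, the same change multiplies the best worst-case error by a factor of order $\min\{n,N\}$.

\section{Future Work}

Our lower bounds concern deterministic schedules and nonnegative weights. They do not cover feedback rules or extrapolated outputs. On general networks we have treated only constant penalties, and we have not determined the dependence on the spectral gap. We also do not know whether the logarithm in Remark~\ref{r:batch} is necessary.

\appendix

\section{Reflections and Elementary Inequalities}

The equation $Uv=v$ is equivalent to $P_\cS v=P_\cC v$, and replacing $\cC$ by $\cC^\perp$ changes the sign of $U$. Hence
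\begin{equation}\label{eig}
\ker(U-I)=(\cS\cap\cC)\oplus(\cS^\perp\cap\cC^\perp),\qquad
\ker(U+I)=(\cS\cap\cC^\perp)\oplus(\cS^\perp\cap\cC).
\end{equation}
In particular $\Pi_1P_\cS=\Pi_1P_\cC=P_0$. We also have $R_\cS UR_\cS=U^\top$.

Let $U_\alpha=(1-\frac\alpha2)I+\frac\alpha2U$. It has norm at most one, and its eigenvalues $\nu_a=1-\frac\alpha2(1-a)$ satisfy
\begin{equation}\label{nu}
\nu_a-a=\frac\gamma2(1-a),\qquad 1-|\nu_a|^2=\frac{\alpha\gamma}4|1-a|^2=\eps\kappa_a.
\end{equation}

\begin{proposition}\label{p:w}
Suppose $u_0\in\eps\,\partial g(z_0)$ in \eqref{admm}, and let $w_k=z_k+u_k$. Then
\begin{align*}
z_k&=P_\cC w_k-\eps P_\cC g_0'(z_k),\\
Ax_{k+1}&=P_\cS(2z_k-w_k)-\eps A^{+\top}f'(x_{k+1},\xi_{k+1}),\\
w_{k+1}&=U_\alpha w_k-\alpha\eps\big[UP_\cC g_0'(z_k)+A^{+\top}f'(x_{k+1},\xi_{k+1})\big].
\end{align*}
\end{proposition}
\begin{proof}
The first two lines are the optimality conditions of the subproblems. For the third, substitute them in $w_{k+1}=w_k+\alpha(Ax_{k+1}-z_k)$, and use $R_\cS P_\cC=UP_\cC$ and $R_\cS P_\cC-P_\cS=\frac12(U-I)$.
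\end{proof}

Let $S$ be a linear combination of independent symmetric signs, and let the real random variable $Z$ be independent of $S$. Khintchine's inequality \cite{Sz} and symmetry give
\begin{equation}\label{kh}
\e|S|\ge(\e S^2/2)^{1/2},\qquad \e|Z+S|=\e\max\{|Z|,|S|\}.
\end{equation}

Finally, let $v_k\ge0$, $b_k>0$ and $\mu\eps_k\le1$. Induction on $k$ gives
\begin{equation}\label{rec}
\left.\begin{aligned}
v_{k+1}&\le(1-\mu\eps_k/2)v_k+\eps_kb_k\\
b_{k+1}&\ge(1-\mu\eps_k/4)b_k
\end{aligned}\right\}\text{ for all }k
\quad\Longrightarrow\quad v_k\le\max\{v_0/b_0,\,4/\mu\}\,b_k .
\end{equation}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{t:cov}}\label{a:cov}

All estimates are uniform in $\alpha\in[1,2]$ and $k\eps\le T$. Put $Y_t=AX_t^0$ and
\[
b(w,\xi)=UP_\cC g_0'(P_\cC w)+A^{+\top}f'(A^+Uw,\xi),\qquad b(w)=\e b(w,\xi).
\]
By \eqref{eig} and differentiation,
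\begin{equation}\label{bprime}
\dot Y_t=-\alpha\Pi_1b(Y_t),\qquad \Pi_ab'(Y_t)\Pi_a=aH_a(t).
\end{equation}

\emph{Step 1: linearization.}
The gradients grow at most linearly and $|U_\alpha|\le1$. For small $\eps$, Proposition~\ref{p:w} and Gronwall's inequality therefore bound all iterates by a deterministic constant. Since $P_\cS R_\cC=P_\cS U$, the proposition then gives
\begin{equation}\label{wx}
w_{k+1}=U_\alpha w_k-\alpha\eps\,b(w_k,\xi_{k+1})+O(\eps^2),\qquad x_{k+1}=A^+Uw_k+O(\eps).
\end{equation}
Define
\[
w_k^0=Y_{k\eps}-2\eps(I-U)^{-1}(I-\Pi_1)b(Y_{k\eps}),
\]
with the inverse taken on $\ker(U-I)^\perp$. By \eqref{bprime}, $w_{k+1}^0=U_\alpha w_k^0-\alpha\eps b(Y_{k\eps})+O(\eps^2)$. Thus $e_k=w_k-w_k^0$ satisfies $e_0=O(\eps)$ and
\[
e_{k+1}=U_\alpha e_k-\alpha\eps\big[b(w_k,\xi_{k+1})-b(Y_{k\eps})\big]+O(\eps^2).
\]
The bracket is a bounded martingale difference plus $O(|e_k|+\eps)$. Unrolling the recursion and applying the inequalities of Burkholder and Gronwall gives $\|e_k\|_{L^4}\le C\sqrt\eps$.

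More precisely, the bracket equals
\[
b'(Y_{k\eps})e_k+\zeta_{k+1}+\zeta'_{k+1}+O(|e_k|^2+\eps).
\]
Here the $\zeta_{k+1}=b(Y_{k\eps},\xi_{k+1})-b(Y_{k\eps})$ are independent and centered, with covariance $\Lambda(k\eps)$. The $\zeta'_{k+1}$ are martingale differences bounded by $C(|e_k|+\eps)$. Let
\[
J_k=U_\alpha-\alpha\eps b'(Y_{k\eps}),\qquad \hat e_{k+1}=J_k\hat e_k-\alpha\eps\zeta_{k+1},\qquad \hat e_0=0 .
\]
Products of consecutive $J_k$ are bounded, so
\[
\|e_k-\hat e_k\|_{L^2}\le C\big(\eps+\eps\sqrt{k\eps}+k\eps^2\big)\le C\eps.
\]
With \eqref{wx}, this yields
\begin{equation}\label{xexp}
x_{k+1}=X^0_{(k+1)\eps}+A^+U\hat e_k+O_{L^2}(\eps).
\end{equation}

The same estimates, with It\^o integrals in place of sums, give the usual small-noise expansion of \eqref{sme} (cf.\ \cite[Chapter~2]{FW}):
\begin{equation}\label{Xexp}
X_t=X_t^0+\sqrt\eps A^+\Xi_t+O_{L^2}(\eps),\qquad
d\Xi_t=-\alpha H_1\Xi_t\,dt+\alpha P_0A^{+\top}\sigma(X_t^0)\,dW_t,\quad\Xi_0=0.
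\end{equation}
They also bound every moment of $(X_t-X_t^0)/\sqrt\eps$. Note that $\Cov\Xi_t=D_1(t)$. Both $\hat e_k$ and $\Xi_t$ are centered. By Taylor's formula, $\e\varphi(x_k)$ and $\e\varphi(X_{k\eps})$ both equal $\varphi(X^0_{k\eps})+O(\eps)$. This proves (i).

\medskip\emph{Step 2: decoupling the modes.}
The matrices $D^k=\eps^{-1}\Cov\hat e_k$ satisfy
\begin{equation}\label{Dk}
D^{k+1}=J_kD^kJ_k^\top+\alpha^2\eps\Lambda(k\eps),\qquad D^0=0,
\end{equation}
and are bounded. Since $J_k-J_{k-1}=O(\eps^2)$ and $\Lambda$ is Lipschitz,
\[
D^{k+1}-D^k=J_k(D^k-D^{k-1})J_k^\top+O(\eps^2).
\]
As $D^1=O(\eps)$, all these increments are $O(\eps)$. Then \eqref{Dk} shows that $D^k-U_\alpha D^kU_\alpha^\top=O(\eps)$, that is,
\[
(1-\nu_a\overline{\nu_{a'}})\,\Pi_aD^k\Pi_{a'}=O(\eps).
\]
(In this step a bar denotes complex conjugation.) If $a\ne a'$, then $\nu_a$ and $\nu_{a'}$ are distinct points of the closed unit disk, so the prefactor is nonzero. By compactness it is bounded away from zero for $\alpha\in[1,2]$. Hence the off-diagonal blocks of $D^k$ are $O(\eps)$. For the diagonal blocks $D_a^k=\Pi_aD^k\Pi_a$ with $a\ne1$, \eqref{nu} gives $\gamma D_a^k=O(\eps)$.

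Taking a diagonal block of \eqref{Dk} and using \eqref{bprime}, we get
\[
D_a^{k+1}=|\nu_a|^2D_a^k-\alpha\eps\big(a\overline{\nu_a}H_aD_a^k+\overline a\nu_aD_a^kH_a\big)+\alpha^2\eps\Lambda_a+O(\eps^2).
\]
The factor $a\overline{\nu_a}$ is $1$ for $a=1$ and $1+O(\gamma)$ otherwise. Replacing it and its conjugate by $1$ therefore costs $O(\eps^2)$. What remains is the Euler scheme for \eqref{lyap}, with an error $O(\eps^2)$ per step.

\medskip\emph{Step 3: an Euler estimate uniform in $\kappa_a$.}
Since $0\le\eps\kappa_a\le1$, the linear part of the Euler step has norm at most $1+C\eps$. The propagator of \eqref{lyap} over a time $t$ has norm at most $Ce^{-\kappa_at}$. Apply this to \eqref{lyap} and to its first two time derivatives, using that $H,\Lambda$ are $C^2$ and $\dot D_a(0)=\alpha^2\Lambda_a(0)$. We obtain
\[
|D_a|+|\dot D_a|\le C,\qquad |\ddot D_a(t)|\le C(1+\kappa_ae^{-\kappa_at}).
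\]
The local truncation errors thus sum to at most $\eps\int_0^T|\ddot D_a|\,dt\le C\eps$. Consequently $D^k=\sum_aD_a(k\eps)+O(\eps)$. The sum commutes with $U$ and is uniformly Lipschitz in time. Now \eqref{xexp} and \eqref{Xexp} give (ii).

\medskip\emph{Step 4: the size of $\Gamma$.}
If $\cS\subset\cC$, then $U$ fixes $\cS$, which contains the range of $\Lambda$. Hence $\Lambda_a=0$ for $a\ne1$, and $\Gamma=0$.

In the other case of (iii), $\Lambda\succeq cP_\cS$ on $[0,T]$, so
\[
\sum_{a\ne1}\tr\Lambda_a\ge c\,\big(\dim\cS-\dim(\cS\cap\cC)\big)\ge c.
\]
Let $\kappa=\gamma/\eps$ and $\tau=\sum_{a\ne1}\tr D_a$. Since $0\preceq H_a\preceq CI$ and $\kappa_a\asymp\kappa$ for $a\neq1$,
\[
c-C(1+\kappa)\tau\le\dot\tau\le C-c\kappa\tau .
\]
Thus $\tau(t)\asymp t/(1+\kappa t)$ on $[0,T]$.

It remains to compare $\tau$ with $\tr\Gamma\asymp\sum_{a\ne1}\tr(P_\cS D_a)$. For $a\ne\pm1$, the reflection $R_\cS$ maps the $a$-eigenspace of $U$ to the orthogonal $a^{-1}$-eigenspace. Therefore $\Pi_aP_\cS\Pi_a=\frac12\Pi_a$. For $a=-1$, the matrix $H_{-1}$ preserves both summands in \eqref{eig}, and $\Lambda_{-1}$ is supported on $\cS\cap\cC^\perp$. Hence $D_{-1}$ is supported there too. It follows that $\sum_{a\ne1}\tr(P_\cS D_a)\in[\tau/2,\tau]$, which proves (iii). The last assertion follows from (ii) and (iii). \qed

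\subsection{The Lower Bounds in Theorems~\ref{t:rate} and~\ref{t:net}}\label{a:low}

We take $p=1$. For larger $p$, add decoupled noiseless quadratic coordinates.

\medskip\emph{The statistical term.}
This is Le Cam's two-point argument. Let $\delta_0=1/(8\sqrt{nN})$, and let each sample loss be $\frac12y^2+\frac12\varsigma y$, where $\varsigma$ is a random sign of mean $2\delta_0$ in one problem and $-2\delta_0$ in the other. Both problems lie in $\mathcal P_Q$, and their minimizers are $2\delta_0$ apart. The output is the same function of the signs in both. The relative entropy between the two laws of $nN$ signs is at most $11nN\delta_0^2<\frac12$, so their total variation distance is at most $\frac12$. On one of the problems, therefore, $|x_{\rm out}-x_*|\ge\delta_0$ with probability at least $\frac14$. This gives the lower bound $c/(nN)$. For $n=1$ it dominates the other term, since $s^2\le1/N$.

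\medskip\emph{The hard problem.}
Let $h=(1+\mu)/2$ and $\delta=\max\{1/Q,s\}$, and define
\[
\chi(y)=\frac{1-\mu}{1+\mu}\Big(\sqrt{\delta^2+y^2}-\delta\Big),\qquad \phi'(y)=h\,\big(y+\chi(y)\big).
\]
Then $\phi'(0)=0$, $\mu\le\phi''\le1$ and $|\phi'''|\le1/\delta\le Q$. The function $\chi$ is even, convex and nonnegative. Give every worker the loss $\phi(y-1)$, with symmetric signs as noise. We translate so that the loss is $\phi$, the minimizer is $0$ and the starting value is $-1$.

In both settings the $x$-update has the componentwise form
\begin{equation}\label{y}
x_{k+1}+\eps_k\phi'(x_{k+1})=y_k,\qquad
y_k=\begin{cases}z_k-\eps_k(\lambda_k+\xi_{k+1})&\text{(consensus)},\\ A^\top Uw_k-\eps\xi_{k+1}&\text{(network)}.\end{cases}
\end{equation}
On a network we have $\eps_k=\eps$, $B_k=1$ and $K=N$, and we define $\bar z_k=\langle A\one,w_k\rangle/n$. Since $U$ fixes $A\one$, in both settings
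\[
\bar y_k=\bar z_k-\eps_k\bar\xi_{k+1},\qquad
\bar z_{k+1}=\bar z_k-\alpha\eps_k\big(\overline{\phi'(x_{k+1})}+\bar\xi_{k+1}\big),
\]
and $\bar x_{k+1}=(1-1/\alpha)\bar z_k+\bar z_{k+1}/\alpha$. It therefore suffices to prove
\begin{equation}\label{goal}
m_k:=-\e\bar z_k\ge c\min\{s,Qs^2\}\qquad(0\le k\le K).
\end{equation}

By \eqref{y}, $\phi'(x_{k+1})=\frac h{1+\eps_kh}\big(y_k+\chi(x_{k+1})\big)$. Hence $m_0=1$ and
\begin{equation}\label{m}
m_{k+1}=(1-\eta_k)m_k+\eta_k\,\e\,\overline{\chi(x_{k+1})},\qquad
\frac{\eps_k}4\le\eta_k:=\frac{\alpha\eps_kh}{1+\eps_kh}\le\min\{1,2\eps_k\}.
\end{equation}
In particular $m_k\ge0$. Put $\Omega_k=\frac1n\sum_i\e|y_k^i|$. As $|x_{k+1}^i|\ge|y_k^i|/2$, Jensen's inequality gives
\begin{equation}\label{jensen}
\e\,\overline{\chi(x_{k+1})}\ge\chi(\Omega_k/2).
\end{equation}
By \eqref{kh}, the newest batch alone gives
\begin{equation}\label{fresh}
\Omega_k\ge\eps_k/\sqrt{2B_k}.
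\end{equation}
The next proposition shows that about $1/\gamma$ earlier batches also contribute. Let $\ell=\max\{1,\lfloor1/(4\gamma)\rfloor\}$, with $\ell=\infty$ if $\gamma=0$. Then $1/\ell\le8\gamma$.

\begin{proposition}\label{p:spread}
There are absolute constants $\theta\in(0,\frac1{12}]$ and $c>0$ with the following property, both for consensus with $n\ge2$ and for networks. Let $\mathcal I$ be an interval of rounds with first element $k_0$ and $\sum_{j\in\mathcal I}\eps_j\le2\theta$. For $j\in\mathcal I$, put
\[
\ell_j=\min\{j-k_0+1,\ell\},\qquad v_j=\sum_{l=j-\ell_j+1}^j\frac1{B_l}.
\]
Then $\Omega_j\ge c\,\eps_j\sqrt{v_j}$.
\end{proposition}

\begin{proof}
If $\ell=1$, this is \eqref{fresh}. We may thus assume $\gamma\le\frac18$ and $\ell_j\gamma\le\frac14$.

\emph{Consensus.}
Write $\Delta v=v^1-v^2$, $\beta=1-\gamma$ and $Z_j=\Delta\lambda_j+\Delta\xi_{j+1}=-\Delta y_j/\eps_j$. The workers are exchangeable, so $\Omega_j\ge\frac12\eps_j\e|Z_j|$. By \eqref{cons} and \eqref{y},
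\[
\Delta\lambda_{j+1}=-\beta\Delta\lambda_j-\alpha\Delta\xi_{j+1}-\alpha\Delta\phi'(x_{j+1}),\qquad
|\Delta\phi'(x_{j+1})|\le\eps_j|Z_j| .
\]
Unrolling from $k_0$ gives
\[
|Z_j-Z_j^0|\le3\sum_{l=k_0}^{j-1}\beta^{j-l}\eps_l|Z_l|,
\]
where
\[
Z_j^0=(-\beta)^{j-k_0}\Delta\lambda_{k_0}+\Delta\xi_{j+1}-\alpha\sum_{l=k_0}^{j-1}(-\beta)^{j-1-l}\Delta\xi_{l+1}.
\]
By \eqref{kh} there are absolute constants $c_1,c_2>0$ such that $c_1F_j\le\e|Z_j^0|\le c_2F_j$, with
\[
F_j=\beta^{j-k_0}\e|\Delta\lambda_{k_0}|+\Big(\sum_{l=k_0}^j\frac{\beta^{2(j-l)}}{B_l}\Big)^{1/2}.
\]
Note that $\beta^{j-l}F_l\le F_j$ for $l\le j$. If $M=\max_{j\in\mathcal I}\e|Z_j|/F_j$, it follows that $\e|Z_j-Z_j^0|\le6\theta MF_j$. Hence $M\le c_2+6\theta M$, and so $M\le2c_2$. For small $\theta$ we conclude that
\[
\e|Z_j|\ge(c_1-12\theta c_2)F_j\ge\tfrac12c_1F_j.
\]
Finally $\beta^{\ell_j}\ge1-\ell_j\gamma\ge\frac34$, so $F_j\ge\frac34\sqrt{v_j}$.

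\emph{Networks.}
Fix $j$ and let $r=\ell_j=v_j$. Replace $\xi_{j-r+2},\dots,\xi_{j+1}$ by independent copies, and now let $\Delta$ denote the difference between the two runs. They have the same law, so $\Omega_j\ge\frac1{2n}\sum_i\e|\Delta y_j^i|$.

Put $M_0=I$ and $M_t=\alpha A^\top UU_\alpha^{t-1}A$ for $t\ge1$, so that $|M_t|\le2$. For $l\le j$, Proposition~\ref{p:w} gives
\[
\Delta y_l=-\eps\sum_{t\ge0}M_t\Delta\xi_{l+1-t}-\eps\sum_{t\ge1}M_t\Delta\phi'(x_{l+1-t}).
\]
Each sum has at most $r$ nonzero terms, and $|\Delta\phi'(x_{l+1})|\le|\Delta y_l|$. Use the norm $\|v\|=(\e|v|^2/n)^{1/2}$. The first term on the right has norm at most $C\eps\sqrt r$. Since $r\eps\le2\theta$, the second has norm at most $4\theta\max_{l\le j}\|\Delta y_l\|$. Hence this maximum is at most $C\eps\sqrt r$, and
\begin{equation}\label{neterr}
\Big\|\Delta y_j+\eps\sum_{t=0}^{r-1}M_t\Delta\xi_{j+1-t}\Big\|\le C\theta\eps\sqrt r .
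\end{equation}

We claim that $\sum_{t<r}|M_tv|^2\ge r/64$ for every unit vector $v$. For a real polynomial $\psi$, the identities $R_\cS A=A$ and $R_\cS UR_\cS=U^\top$ show that $A^\top\psi(U)A$ is symmetric and that
\[
P_\cS\psi(U)A=\tfrac12\big(\psi(U)+\psi(U^\top)\big)A.
\]
Therefore
\[
|A^\top\psi(U)Av|^2=\sum_a\big(\operatorname{Re}\psi(a)\big)^2|\Pi_aAv|^2 .
\]
We apply this with $\psi_0=1$ and $\psi_t(a)=a\nu_a^{t-1}$. By \eqref{nu}, $|\psi_t(a)-a^t|\le t\gamma\le\frac14$ for $t<r$. If $|\operatorname{Re}a^t|<\frac12$, then $|\operatorname{Re}a^{2t}|>\frac12$. Consider $t=0$ and the pairs $\{t,2t\}$ with $1\le t\le(r-1)/2$. Each index lies in at most two pairs, so at least $r/4$ indices $t<r$ have $|\operatorname{Re}a^t|\ge\frac12$. For these, $|\operatorname{Re}\psi_t(a)|\ge\frac14$. Since $\alpha\ge1$ and $\sum_a|\Pi_aAv|^2=1$, the claim follows.

Take $v$ to be a coordinate vector. By the symmetry of $M_t$ and \eqref{kh}, every coordinate of $\sum_{t<r}M_t\Delta\xi_{j+1-t}$ has mean absolute value at least $\sqrt r/8$. With \eqref{neterr} this gives $2\Omega_j\ge(\frac18-C\theta)\eps\sqrt r$. Choose $\theta$ small.
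\end{proof}

\begin{proof}[Proof of \eqref{goal}]
If $\sum_{j<k}\eps_j<\theta$, then \eqref{m} gives $m_k\ge1-2\theta\ge\frac12$, which suffices because $s\le1$.

Otherwise let $k_0$ be the largest index with $\sum_{j=k_0}^{k-1}\eps_j\ge\theta$, and put $\mathcal I=\{k_0,\dots,k-1\}$. The steps in $\mathcal I$ sum to at most $2$, and $\prod_{k_0<l<k}(1-\eta_l)\ge1-2\theta\ge\frac12$. By \eqref{m}, \eqref{jensen} and Jensen's inequality,
\begin{equation}\label{mk}
m_k\ge\frac18\sum_{j\in\mathcal I}\eps_j\chi(\Omega_j/2)\ge\frac\theta8\,\chi\Big(\frac14\sum_{j\in\mathcal I}\eps_j\Omega_j\Big).
\end{equation}

We show that $\sum_{\mathcal I}\eps_j\Omega_j\ge cs$. If $\eps_{k_0}\ge\theta$, this follows from \eqref{fresh} and $B_{k_0}\le N$. If not, Proposition~\ref{p:spread} applies, and Cauchy--Schwarz gives
\[
\sum_{\mathcal I}\eps_j\Omega_j\ge c\sum_{\mathcal I}\eps_j^2\sqrt{v_j}\ge\frac{c\,\theta^2}{\sum_{\mathcal I}v_j^{-1/2}}.
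\]
The batch sizes are nondecreasing, so $v_j\ge\ell_j/B_j$. Thus
\begin{equation}\label{sumv}
\sum_{\mathcal I}v_j^{-1/2}\le\sum_{\mathcal I}\sqrt{\frac{B_j}{j-k_0+1}}+\frac1{\sqrt\ell}\sum_{\mathcal I}\sqrt{B_j}
\le2\sqrt N+\sqrt{8\gamma}\,N\le\frac5s .
\end{equation}
For the first sum we used Chebyshev's inequality for oppositely ordered sequences, together with $\sum_{\mathcal I}\sqrt{B_j}\le\sqrt{|\mathcal I|N}$ and $\sum_{i\le|\mathcal I|}i^{-1/2}\le2\sqrt{|\mathcal I|}$.

Since $s\le\delta$, \eqref{mk} now gives $m_k\ge c\,s^2/\delta=c\min\{s,Qs^2\}$.
\end{proof}

This proves Theorem~\ref{t:rate}(i), the lower bound on the optimal error, and Theorem~\ref{t:net}.

\begin{proof}[Proof of Remark~\ref{r:batch}]
Monotonicity of the batch sizes was used only in \eqref{sumv}. First consider the rounds with $\ell_j=j-k_0+1$. There $\ell_j/v_j$ is the harmonic mean of $B_{k_0},\dots,B_j$. The harmonic means of the initial segments of a positive sequence sum to at most twice the sum of the sequence \cite{Knopp}. By Cauchy--Schwarz, these rounds contribute at most $\sqrt{2N\log(eN)}$ to $\sum v_j^{-1/2}$.

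For the other rounds, $1/v_j\le\ell^{-2}\sum_{l=j-\ell+1}^jB_l$. Their sum of $1/v_j$ is thus at most $N/\ell$, and they contribute at most $N/\sqrt\ell\le\sqrt{8\gamma}\,N$. The rest of the proof is unchanged with the new value of $s$.
\end{proof}

\subsection{The Upper Bounds in Theorem~\ref{t:rate}}\label{a:up}

Translate $x_*$ to zero, add $f'(x_*)\in\cC^\perp$ to $\lambda_k$, and subtract it from $f'$. This leaves \eqref{cons} unchanged. We may thus assume $f'(0)=0$ and $|z_0^i|,|\lambda_0^i|\le1$. We again use $\|v\|=(\e|v|^2/n)^{1/2}$. Put
\[
s_k^2=\frac{\eps_k^2}{\gamma+\eps_k},\qquad \varrho_k=\frac{\eps_k}n+s_k^2 .
\]
The schedule satisfies $\eps_k\le1/(2L)$ and $(1-\mu\eps_k/8)\eps_k\le\eps_{k+1}\le\eps_k$. Hence positive multiples of $\eps_k$ and of $\varrho_k$ may serve as $b_k$ in \eqref{rec}. Also $\eps_0,\varrho_0\ge c$.

\medskip\emph{Step 1: contraction.}
Let $w_k=z_k+\eps_k\lambda_k$, $R=2P-I$ and $\mathcal J_k=(I+\eps_kf')^{-1}$. Then $x_{k+1}=\mathcal J_k(Rw_k-\eps_k\xi_{k+1})$ and $z_{k+1}+\eps_k\lambda_{k+1}=\Psi_k(w_k,\xi_{k+1})$, where
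\[
\Psi_k(w,\xi)=\Big(1-\frac\alpha2\Big)w+\frac\alpha2\big[2\mathcal J_k(Rw-\eps_k\xi)-Rw\big].
\]
The map $2\mathcal J_k-I$ is $(1-\mu\eps_k)$-Lipschitz. So $\Psi_k$ is $(1-\mu\eps_k/2)$-Lipschitz in $w$ and $2\eps_k$-Lipschitz in $\xi$. We obtain $w_{k+1}$ from $\Psi_k(w_k,\xi_{k+1})$ by multiplying its $\cC^\perp$-component by $\eps_{k+1}/\eps_k$, which is a linear map of norm at most one.

Moreover, $\Psi_k(0,0)=0$ and $\Psi_k(w,\xi)=\Psi_k(w,0)-\alpha\eps_k\xi+O(\eps_k^2|\xi|)$. As the noise is centered, Young's inequality gives
\[
\|w_{k+1}\|^2\le(1-\mu\eps_k/2)\|w_k\|^2+C\eps_k^2.
\]
By \eqref{rec}, $\|w_k\|^2\le C\eps_k$. Consequently $\|x_{k+1}\|^2\le C\eps_k$ and $\|\lambda_k\|^2\le C/\eps_k$.

\medskip\emph{Step 2: disagreement.}
If $\gamma>0$, unrolling the multiplier recursion in \eqref{cons} gives
\[
\|\lambda_k\|\le1+2\Big(\sum_{j\ge0}(1-\gamma)^{2j}\Big)^{1/2}+C\sum_{j<k}\frac{(1-\gamma)^{k-1-j}}{\sqrt{j+1}}\le\frac C{\sqrt\gamma}.
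\]
The last sum is bounded by splitting it at $j+1=1/\gamma$. Together with Step 1, this shows $\|\lambda_k\|^2\le C/(\gamma+\eps_k)$ for all $\gamma\in[0,1]$. Hence
\[
\|x_{k+1}-z_k\|=\eps_k\|\lambda_k+G_k\|\le Cs_k .
\]

\medskip\emph{Step 3: a bound independent of $Q$.}
We have
\[
z_{k+1}=z_k-\alpha\eps_kPf'(z_k)-\alpha\eps_kP\xi_{k+1}+O(\eps_k|x_{k+1}-z_k|).
\]
The map $z\mapsto z-\alpha\eps_kPf'(z)$ is $(1-\mu\eps_k)$-Lipschitz on $\cC$, and $\|P\xi_{k+1}\|^2\le1/n$. By Young's inequality, $\|z_{k+1}\|^2\le(1-\mu\eps_k)\|z_k\|^2+C\eps_k\varrho_k$. Thus
\begin{equation}\label{up1}
\e|\bar z_k|^2=\|z_k\|^2\le C\varrho_k .
\end{equation}

\medskip\emph{Step 4: finite $Q$.}
Let hats denote the run with the same noise, with $f'(x)$ replaced by $f''(0)x$, and with $\hat z_0=\hat\lambda_0=0$. Each hatted variable $v$ is a linear function of $(\xi_1,\dots,\xi_N)$. Write $\|v\|_*$ for the Euclidean operator norm of this function.

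If $v$ and $v'$ depend on disjoint sets of samples, then $\|v+v'\|_*^2\le\|v\|_*^2+\|v'\|_*^2$. The Lipschitz bounds on $\Psi_k$ therefore give
\[
\|\hat w_{k+1}\|_*^2\le(1-\mu\eps_k/2)\|\hat w_k\|_*^2+4\eps_k^2,
\]
so $\|\hat w_k\|_*^2\le C\eps_k$. Step 2 holds verbatim in this norm and gives $\|\hat x_{k+1}-\hat z_k\|_*\le Cs_k$. The map $w\mapsto(Pw)^i$ has norm $n^{-1/2}$. Hence, for each worker,
\[
\|\hat z_k^i\|_*^2\le C\eps_k/n,\qquad \|\hat x_{k+1}^i\|_*^2\le C\varrho_k .
\]
The samples are independent, centered and bounded by one. Every scalar linear function $v$ of them thus satisfies $\e v^2\le\|v\|_*^2$ and $\e v^4\le3\|v\|_*^4$. It follows that $\|\hat z_k\|^2\le C\eps_k/n$ and $\e|\hat x_{k+1}^i|^4\le C\varrho_k^2$.

The hatted run also solves the original recursion, with $\xi_{k+1}$ replaced by $\xi_{k+1}+\delta_k$, where $\delta_k=f''(0)\hat x_{k+1}-f'(\hat x_{k+1})$. Since $|\delta_k^i|\le\frac Q2|\hat x_{k+1}^i|^2$, we have $\|\delta_k\|\le CQ\varrho_k$. By Step 1,
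\[
\|w_{k+1}-\hat w_{k+1}\|\le(1-\mu\eps_k/2)\|w_k-\hat w_k\|+CQ\eps_k\varrho_k .
\]
As $Q\ge1$, \eqref{rec} gives $\|w_k-\hat w_k\|\le CQ\varrho_k$. Therefore
\begin{equation}\label{up2}
\e|\bar z_k|^2\le C\eps_k/n+CQ^2\varrho_k^2 .
\end{equation}

At $k=N$ we have $\eps_N\asymp1/N$ and $s_N\asymp s$. If $s^2\le1/(nN)$, then \eqref{up1} gives the bound $C/(nN)$. Otherwise $\varrho_N\le Cs^2$, and the better of \eqref{up1} and \eqref{up2} is at most $C/(nN)+C\min\{s^2,Q^2s^4\}$. This proves (ii).

\medskip\emph{Step 5: the prediction of the SME.}
For consensus, \eqref{sme} is $dX=-\alpha Pf'(X)\,dt+\alpha\sqrt{\eps_k}\,P\sigma\,dW$ on the $k$-th time interval. It\^o's formula gives
\[
\frac d{dt}\|X_t\|^2\le-2\mu\|X_t\|^2+\frac{4\eps_k}n.
\]
The final time is $t_N=\sum_{k<N}\eps_k\ge\frac8\mu\log\big(1+\frac{\mu N}{16L}\big)$. The initial condition thus contributes at most $e^{-2\mu t_N}\le CN^{-16}$. By \eqref{rec}, the noise contributes at most $C\eps_N/n$. This proves (iii) and completes the proof of Theorem~\ref{t:rate}. \qed

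\end{document}
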